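# Range of interlayer correlations needed in the weak-noise mean-field theory of a travelling spike

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical mean-field approximation for feedforward FitzHugh–Nagumo (FN) multilayers [H. Hasegawa, cond-mat/0308043] discards correlations beyond adjacent layers. It predicts that the size and spatial correlation of firing-time jitters converge with depth. We determine what is gained by keeping correlations up to a distance $L$. We work to leading order in noise and input jitter, without intralayer coupling, about a linearly stable travelling pulse whose rest state is a weakly coupled focus (a condition given by explicit inequalities). For large $L$, the truncation replaces the neutral multiplier 1 by a number $\Lambda_L$ with

$$1-\Lambda_L=Le^{-\kappa L}\,[A_0\cos(\omega\tau L+\vartheta_0)+O(L^{-1/2})].$$

Here $\kappa$ and $\omega$ depend only on the resting network and the delay $\tau$ per layer. Under a non-degeneracy condition, a positive fraction of all ranges gives a spurious fixed point, and another positive fraction gives an exponentially diverging variance. The least range from which all closures are accurate to depth $M$ is then $(\ln M+\ln\ln M)/\kappa+O(1)$. We construct FN multilayers for which every assumption is proved. For the parameter values of the original paper, the existence, stability and non-degeneracy of the pulse remain assumptions.

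## I. INTRODUCTION

A volley of spikes can pass through many successive groups of neurons without dispersing. The synfire chain is the standard model of this process [1], and simulations show that the size and width of a propagating volley approach fixed values [2]. Whether firing times can carry information also depends on how they vary between trials, and on how this variation is shared among neurons.

Hasegawa [3] studied these quantities with a dynamical mean-field approximation (DMA) [4], which extends the moment method [5]. He closed the equations by the *nearest-layer approximation* (NLA), in which covariances between non-adjacent layers are set to zero. The calculated root-mean-square jitter $\sigma_{Om}$ and spatial correlation $s_{Om}$ on layer $m$ approached a fixed point independent of the input. He also observed that the agreement with simulations deteriorates with depth, and attributed this to the NLA.

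Other work suggests that the true jitter should not converge. Local timing errors accumulate along a synfire chain [6]. The position of a noisy travelling wave diffuses [7,8], at a rate recently bounded below in terms of dissipation [9]. On the other hand, covariances in locally coupled noisy media, including FN lattices, are known to decay with distance [10], which favors discarding distant ones. Those estimates bound the discarded entries. To our knowledge, the accumulated effect of discarding them along a pulse has not been determined.

We therefore consider the natural improvement of the NLA, the *range-$L$ closure*, which keeps covariances between layers at most $L$ apart. Under the assumptions of Sec. II, we obtain its leading error for large $L$, including the prefactor and sign. This gives matching upper and lower bounds on the range needed at a given depth.

Two ideas are borrowed from the theory of travelling waves. Truncating a spatial domain shifts isolated eigenvalues by exponentially small amounts [11], and oscillatory tails make the sign of such small eigenvalues alternate [12]. Here the truncation acts on *pairs* of layers. Its boundary is unbounded, and for every $L$ it contains pairs with one member inside the pulse. It therefore needs a separate stability argument.

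Section II defines the model, the closure and the assumptions. Section III gives the results, and Sec. IV discusses them. The main derivations are in Appendices A–D.

## II. LAYERED NETWORKS AND THE RANGE-$L$ CLOSURE

### A. Adopted model

We take the network of Ref. [3] without intralayer coupling, as in most calculations there. Neuron $j=1,\dots,N$ of layer $m\ge1$ obeys

$$\dot x_{mj}=F(x_{mj})-cy_{mj}+I_{mj}+\beta\nu_{mj}(t),\qquad \dot y_{mj}=bx_{mj}-dy_{mj}+e, \tag{1}$$

$$I_{mj}=w\Big[\frac pN\sum_iG(x_{m-1,i})+(1-p)G(x_{m-1,j})\Big]\qquad(m\ge2). \tag{2}$$

The $\nu_{mj}$ are independent unit white noises. The functions $F$ and $G$ are smooth, $G'\ge0$, and $b,c,d,w>0$.

A *pulse* is a profile $U=(X,Y)$ and a delay $\tau>0$ such that $U(t-m\tau)$ solves the noiseless equations for all $m\in\mathbb Z$. We require that $U$ tend exponentially to one rest state $(x_*,y_*)$ at $\pm\infty$, and that $X$ cross the firing threshold at $0$ with $X'(0)>0$.

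The first layer receives the synaptic current of the pulse, $I_{1j}=wG(X(t-t_{Ij}))$. The input times $t_{Ij}$ have mean zero, variance $\sigma_I^2$ and pair correlation $s_I$, and are independent of the noise. Their average has variance

$$\sigma_c^2=\sigma_I^2\,[1/N+(1-1/N)s_I].$$

Put $\xi_m=t-m\tau$, $\hat g(\xi)=wG'(X(\xi))$ and $e_1=(1,0)^T$. Small deviations of the layer averages satisfy

$$\dot z_m=A(\xi_m)z_m+B(\xi_{m-1})z_{m-1},\qquad A=\begin{pmatrix}F'(X)&-c\\ b&-d\end{pmatrix},\quad B=\hat g\,e_1e_1^T. \tag{3}$$

Time translation gives the solution $v_m(t)=U'(\xi_m)$.

### B. DMA theory with range $L$

#### 1. Equations of motion

Covariances are arrays $C^{n,m}\in\mathbb C^2\otimes\mathbb C^2$, with generator

$$(\mathcal LC)^{n,m}=[A(\xi_n)\otimes1+1\otimes A(\xi_m)]C^{n,m}+[B(\xi_{n-1})\otimes1]C^{n-1,m}+[1\otimes B(\xi_{m-1})]C^{n,m-1}.$$

Let $\Pi_L$ delete all entries with $|n-m|>L$. The range-$L$ closure with source $Q$ is

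$$\dot C=\Pi_L\mathcal LC+Q(t),\qquad C=\Pi_LC, \tag{4}$$

started from zero at a time tending to $-\infty$. Two sources occur.

* Unit noise in layer $0$ gives $Q^{0,0}=e_1\otimes e_1$.
* Unit input jitter gives $[B(t)U'(t)]\otimes v_m(t)$ at $(1,m)$ for $1\le m\le L$, plus the transposed array. The input is thus treated as a zeroth layer, correlated with the next $L$ layers.

Let $K^\beta_L(m)$ and $K^I_L(m)$ be the corresponding values of $C^{m,m}_{11}(m\tau)/X'(0)^2$.

For $L=1$ these are the covariance equations of Ref. [3], to leading order in $\beta$ and $\sigma_I$. For $L=\infty$ they are the exact covariance equations of the linearized network. Throughout, the weak-noise limit is taken before the depth becomes large.

#### 2. Jitter and correlation of output firings

As in Ref. [3], let $\rho$ be the covariance of layer averages and $\gamma$ the averaged local covariance. Write $\bar\rho_m=\rho_{11}^{m,m}(m\tau)/X'(0)^2$, and define $\bar\gamma_m$ likewise. Equations (57)–(60) of Ref. [3] read

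$$\sigma_{Om}^2=\bar\gamma_m,\qquad 1-s_{Om}=\frac N{N-1}\,\frac{\bar\gamma_m-\bar\rho_m}{\bar\gamma_m}. \tag{5}$$

The array $\rho$ obeys Eq. (4). The array $\gamma-\rho$ obeys it with the interlayer coupling multiplied by $1-p$, so a contribution acquires one such factor at each step of either index. Hence

$$\bar\rho_m=\sigma_c^2K^I_L(m)+\frac{\beta^2}N\sum_{j=0}^{m-1}K_L^\beta(j), \tag{6}$$

$$\bar\gamma_m-\bar\rho_m=(\sigma_I^2-\sigma_c^2)(1-p)^{2m-2}K_L^I(m)+\beta^2\Big(1-\frac1N\Big)\sum_{j=0}^{m-1}(1-p)^{2j}K_L^\beta(j). \tag{7}$$

### C. Assumptions

Following Ref. [13], define the map $P$ on $\ell^2(\mathbb Z;\mathbb C^2)$ by $[Pz(0)]_m=z_{m+1}(\tau)$, where $z$ solves Eq. (3). It fixes $v(0)$. The first assumption says that the pulse is linearly stable.

**(A)** *The number 1 is an isolated, algebraically simple eigenvalue of $P$, and the remaining spectrum lies in the open unit disk.*

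The left eigenvector yields a bounded adjoint solution $\psi_m(t)=\Psi(\xi_m)$, with

$$-\Psi'(\xi)=A(\xi)^T\Psi(\xi)+B(\xi)\Psi(\xi-\tau),\qquad \sum_m\psi_m\cdot v_m=1 .$$

Next put $a=-F'(x_*)$, $g=wG'(x_*)$, $k=bc$, and

$$\delta(\alpha)=\min\{\alpha+d,\ \alpha+a-ge^{\alpha\tau}\},\qquad \Gamma=\max\{0,\sup F'(X)\}+\sup\hat g .$$

The second assumption says that the resting neuron is a focus and that the synapse is weak at rest.

**(B)** *$0<g<a-d$, $\ a\le\sqrt k$, and $\delta(\alpha_*)>\Gamma$ for some $\alpha_*\ge4\sqrt k$.*

The tails of the pulse are described by

$$D(\lambda)=\lambda+a+\frac k{\lambda+d},\qquad \Delta(\lambda)=D(\lambda)-ge^{\lambda\tau},$$

and by the vectors $\mathbf r(\lambda)=(1,\,b/(\lambda+d))^T$ and $\mathbf l(\lambda)=(1,\,-c/(\lambda+d))^T$.

**Lemma 1.** *Assume (A) and (B). The smallest positive zero $\lambda_+$ of $\Delta$ is simple. The only other zeros with $\mathrm{Re}\,\lambda\le\lambda_+$ are a simple pair $\lambda_-,\bar\lambda_-$, with $\mathrm{Re}\,\lambda_-<-d$ and $\omega=\mathrm{Im}\,\lambda_->0$. The midpoint $\bar\alpha=(\lambda_++\mathrm{Re}\,\lambda_-)/2$ satisfies $\bar\alpha>0$ and $\delta(\bar\alpha)>0$. Up to remainders of strictly smaller exponential order,*

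$$\begin{aligned}
U'&\simeq2\,\mathrm{Re}[v_-e^{\lambda_-\xi}\mathbf r(\lambda_-)],&\Psi&\simeq\psi_+e^{-\lambda_+\xi}\mathbf l(\lambda_+)&&(\xi\to+\infty),\\
U'&\simeq v_+e^{\lambda_+\xi}\mathbf r(\lambda_+),&\Psi&\simeq2\,\mathrm{Re}[\psi_-e^{-\lambda_-\xi}\mathbf l(\lambda_-)]&&(\xi\to-\infty),
\end{aligned}\tag{8}$$

*where $v_+,\psi_+$ are real and $v_-\psi_-\ne0$.*

The proof is in Appendix A. The lower bounds also need a non-degeneracy condition.

**(C)** *$v_+\psi_+\ne0$ and $\omega\tau\notin\pi\mathbb Z$.*

## III. RESULTS

### A. Effects of $L$ on the neutral mode

Define

$$\zeta=e^{(\lambda_--\lambda_+)\tau},\qquad \kappa=-\ln|\zeta|,\qquad K_*=\int\Psi_1^2\,d\xi>0 .$$

For the prefactor, put $\hat a=a-d$, $u_\pm=\lambda_\pm+d$, $u_0=u_++u_-$, and

$$q_0=u_+u_-,\qquad q_1=k(u_0^2+\hat au_0+k)/q_0 .$$

Let $u_3,u_4$ be the roots of $u^2-u_0u+q_1$, with $\mathrm{Re}\,u_4\le\mathrm{Re}\,u_3$, and set

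$$J=(\lambda_+-\lambda_-)\Big(1-\frac{q_1}{q_0}\Big)\frac{u_-(u_4-u_+)}{u_+(u_4-u_-)} . \tag{9}$$

**Theorem 1.** *Assume (A) and (B). Then $J$ is finite and nonzero. There are $r<1$ and real numbers $\Lambda_L$ such that, for all large $L$ and uniformly in $m$,*

$$K_L^I(m)=\Lambda_L^m[1+O(r^L)],\qquad K_L^\beta(m)=\Lambda_L^m[K_*+O(r^L+r^m)], \tag{10}$$

$$1-\Lambda_L=4\tau(L+1)\,\mathrm{Re}\big[Jv_+v_-\psi_+\psi_-\,\zeta^{L+1}\big]+O(\sqrt L\,e^{-\kappa L}). \tag{11}$$

*Equation (10) also holds for $L=\infty$, with $\Lambda_\infty=1$ and $r^\infty=0$.*

The proof is in Appendices B and C. The error comes from pairs of layers at distance $L+1$, one ahead of the pulse and one behind it. There are about $L$ such pairs, which explains the factor $L+1$. The sign is set by the damped oscillation of the neurons at rest.

### B. Effects of $L$ on the fixed point

Fix $N\ge2$, $0<p\le1$, $\beta>0$ and the input statistics. For $L=\infty$, Eqs. (5)–(7) and (10) give

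$$\sigma_{Om}^2=\frac{\beta^2K_*}N\,m+O(1),\qquad 1-s_{Om}\sim\frac{NK_p}{K_*m},\qquad K_p=\sum_{j\ge0}(1-p)^{2j}K^\beta_\infty(j). \tag{12}$$

This is the diffusion expected from Refs. [6–8]. The untruncated equations have no fixed point, and they transmit the common input variance $\sigma_c^2$ undiminished.

**Theorem 2.** *Assume (A)–(C). The sets $\{L:\Lambda_L<1\}$ and $\{L:\Lambda_L>1\}$ both have positive lower density. Each has density $1/2$ if $\omega\tau/\pi$ is irrational.*

*For large $L$ in the first set, $(\sigma_{Om},s_{Om})$ converges as $m\to\infty$ to a point independent of $\sigma_I$ and $s_I$. As $L\to\infty$ in this set,*

$$\sigma_{O\infty}^2\sim\frac{\beta^2K_*}{N(1-\Lambda_L)},\qquad 1-s_{O\infty}\sim\frac{NK_p}{K_*}(1-\Lambda_L). \tag{13}$$

*For large $L$ in the second set, $\sigma_{Om}^2$ grows as $\Lambda_L^m$.*

*Proof.* By Eq. (11) and (C),

$$1-\Lambda_L=Le^{-\kappa L}[A_0\cos(\omega\tau L+\vartheta_0)+O(L^{-1/2})],\qquad A_0>0. \tag{14}$$

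Averaged over $L$, the cosine has mean $0$ and mean square $1/2$. Its positive and negative parts therefore each have mean at least $1/4$. So it exceeds $1/8$, and falls below $-1/8$, on sets of positive lower density. In the irrational case, equidistribution gives the density $1/2$. The other statements follow by inserting Eq. (10) into Eqs. (5)–(7) and summing geometric series. ∎

### C. Effects of the depth $M$

Fix a tolerance in $(0,1)$. Call a range *accurate to depth $M$* if, for every $m\le M$, the relative error of its $\sigma_{Om}^2$ with respect to $L=\infty$ is within that tolerance. The error oscillates with $L$, so an isolated range may be accurate by accident. We therefore define $L^*(M)$ as the least integer such that all $L\ge L^*(M)$ are accurate to depth $M$.

**Theorem 3.** *Under (A)–(C),*

$$L^*(M)=\frac{\ln M+\ln\ln M}{\kappa}+O(1)\qquad(M\to\infty). \tag{15}$$

*The upper bound needs only (A) and (B).*

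*Proof.* The closure is exact for $m\le L$, because each entry depends only on entries with smaller indices. For $m>L$ with $m|1-\Lambda_L|$ bounded, Eqs. (6), (7) and (10) show that the ratio of truncated to untruncated variance is

$$\frac1m\sum_{j<m}\Lambda_L^j+O(1/L).$$

Hence there are constants $0<x_0<x_1$ with the following property for large $L$. The range is accurate if $M|1-\Lambda_L|\le x_0$. It is inaccurate if $M|1-\Lambda_L|\ge x_1$, since at $m=\lfloor x_1/|1-\Lambda_L|\rfloor$ the ratio is close to $(1-e^{-x_1})/x_1$ or $(e^{x_1}-1)/x_1$.

Equation (11) gives $|1-\Lambda_L|=O(Le^{-\kappa L})$. Under (C), Eq. (14) gives the reverse bound for at least one of any two consecutive large $L$, because

$$\max(|\cos x|,|\cos(x+\omega\tau)|)\ge|\sin\omega\tau|/2 .$$

Finally, $MLe^{-\kappa L}$ decreases in $L$ for large $L$, and at $L=(\ln M+\ln\ln M)/\kappa+y$ it tends to $e^{-\kappa y}/\kappa$. Taking $y$ large and positive gives the upper bound. Taking it large and negative gives the lower bound. ∎

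### D. An example, and the parameters of Ref. [3]

**Theorem 4.** *There are multilayers (1), (2), with a cubic $F$ having three real zeros and a smooth increasing $G$, that carry a pulse satisfying (A), (B) and (C).*

Appendix D gives the construction. For these networks Theorems 1–3 are unconditional. Their pulse stays below the middle zero of $F$ and is regenerated by the synaptic threshold.

Reference [3] uses $F=0.5x(x-0.1)(1-x)$, $k=0.015$, $d=0.003$, $e=0$, $w=0.1$, and a logistic $G$ with threshold $0.5$ and width $0.1$. This gives $a\approx0.0499$, $g\approx0.0067$ and $\Gamma<0.402$. For $\tau\le6$ we have $\delta(0.55)>0.41$, so (B) holds for any pulse with such a delay.

The delay reported there is about 5. For $\tau=5$ one finds $\lambda_+\approx1.02$ and $\lambda_-\approx-0.024+0.122i$, hence $\kappa\approx5.2$ and $\omega\tau\approx0.61$. The reported simulations are consistent with (A), but we have proved neither (A) nor $v_+\psi_+\ne0$ for these values.

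## IV. CONCLUSIONS AND DISCUSSIONS

For the weak-noise DMA equations about a pulse satisfying (A)–(C), we have shown the following.

(a) A fixed point of $(\sigma_{Om},s_{Om})$ that forgets the input is produced by the truncation. Its position depends on $L$, and it moves to $(\infty,1)$ as $L$ grows.

(b) Increasing the range does not approach the exact result from one side. Infinitely many ranges saturate and infinitely many diverge exponentially.

(c) Reliable accuracy to depth $M$ requires the range in Eq. (15), and that range suffices. The closure then has of order $M\ln M$ equations, against order $M$ for the NLA and $M^2$ without truncation.

Item (a) does not conflict with Ref. [2]. The squared width of a volley within one trial is measured by $\bar\gamma_m-\bar\rho_m$, which converges for $L=\infty$ and $p>0$. What diffuses is the arrival time of the volley as a whole.

Theorems 1–3 concern large $L$, so they do not give the numerical position of the fixed point for $L=1$. They also omit intralayer coupling and the higher-order terms in $\beta$ retained in Ref. [3]. The lower bound applies to the range-$L$ closures and not to every possible reduced description.

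## APPENDIX A: PROOF OF LEMMA 1

For $\mathrm{Re}\,\lambda\ge-d$ we have

$$|D(\lambda)|\ge\mathrm{Re}\,D(\lambda)\ge\mathrm{Re}\,\lambda+a. \tag{A1}$$

**Left half-plane.** By (A1), $|D|\ge a-d>g$ on the strip $-d\le\mathrm{Re}\,\lambda\le0$. Rouché's theorem, comparing $(\lambda+d)\Delta$ with $(\lambda+a)(\lambda+d)+k$, gives exactly two zeros in the left half-plane. Both have real part below $-d$. They are not real, since $D\le\hat a-2\sqrt k<0$ for real $\lambda<-d$. Moreover $-g\le\mathrm{Re}\,D(\lambda_-)\le\mathrm{Re}\,\lambda_-+a$, so $\mathrm{Re}\,\lambda_->-2a$.

**Right half-plane.** The function $\delta$ is concave, and hence positive on $[0,\alpha_*]$. By (A1), no zero has its real part in this interval. Since $\Delta\to-\infty$ along the positive axis, $\lambda_+$ exists and exceeds $\alpha_*$.

Write $\lambda+d=u+iy$ with $u\ge4\sqrt k$, and put $\mathsf p=u^2+\hat au+k\le\frac{21}{16}u^2$. Then

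$$|D|^2=\frac{\mathsf p^2+2y^2[(u+\hat a/2)^2-k+\hat a^2/4]+y^4}{u^2+y^2}.$$

For $y\neq0$ this exceeds $\mathsf p^2/u^2=D(\mathrm{Re}\,\lambda)^2$, because $2u^2(u^2-k)\ge\frac{15}8u^4>\mathsf p^2$. So there is no further zero with real part at most $\lambda_+$.

By convexity, $\tau ge^{\lambda_+\tau}\ge[D(\lambda_+)-g]/\lambda_+>1>D'(\lambda_+)$. Hence $\Delta'(\lambda_+)<0$.

**Midpoint.** The bounds above give $0<\bar\alpha<\lambda_+/2$. Also

$$(ge^{\lambda_+\tau/2})^2=gD(\lambda_+)\le a(\lambda_++a+k/\lambda_+)<(a+\lambda_+/2)^2,$$

since $\lambda_+^3>4ak$. Thus $\delta(\lambda_+/2)>0$, and $\delta(\bar\alpha)>0$ by concavity.

**Tails.** We use Proposition 7.2 of Ref. [14]. It concerns a linear differential system with finitely many shifted arguments, whose coefficients converge exponentially at one end of the line. A solution bounded at that end either decays faster than every exponential, or has the following form. It is a nonzero exponential-polynomial solution of the limiting system, built from characteristic roots with one real part, plus a remainder of strictly smaller exponential order.

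Applied to $U'$ and $\Psi$, this gives Eq. (8). If $v_-=0$, then $U'$ decays superexponentially at $+\infty$, as no other root lies in the left half-plane. Its equation gives

$$|U'(\xi)|\le c_0\int_\xi^\infty\big(|U'(s)|+|U'(s+\tau)|\big)\,ds$$

for a constant $c_0$. On any right half-line, the finite supremum of $e^{\mu\xi}|U'(\xi)|$ is therefore at most $2c_0/\mu$ times itself. Taking $\mu>2c_0$ gives $U'\equiv0$, a contradiction. The same argument at $-\infty$ shows that $\psi_-\ne0$. ∎

## APPENDIX B: STABILITY OF THE TRUNCATED EQUATIONS

### 1. Two estimates

Use the norm $|z|^2=|x|^2+(c/b)|y|^2$ on $\mathbb C^2$, in which the off-diagonal part of $A$ is skew. For a weight $\phi$, put

$$\|z\|_\phi^2=\sum_me^{-2\phi(\xi_m)}|z_m|^2,$$

and give arrays the tensor-product norm. In the variables $\tilde z_m=e^{-\phi(\xi_m)}z_m$, the real part of the quadratic form of the generator of Eq. (3) is at most $\sum_m\Gamma_\phi(\xi_m)|\tilde z_m|^2$, where

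$$\Gamma_\phi(\xi)=-\phi'(\xi)+\max\Big\{-d,\ F'(X(\xi))+\tfrac12\big[\tilde g(\xi)+\tilde g(\xi+\tau)\big]\Big\},\qquad \tilde g(\xi)=\hat g(\xi)e^{\phi(\xi)-\phi(\xi-\tau)}.$$

For arrays, the corresponding rate at $(n,m)$ is $\Gamma_\phi(\xi_n)+\Gamma_\phi(\xi_m)$. These bounds survive when the generator is compressed to any set of sites.

Let $\alpha_1=\max(\alpha_*,\bar\alpha)$, and choose a small $\varepsilon>0$ with $\delta>0$ on $[-\varepsilon,\alpha_1]$. Let $3\delta_0$ be the smaller of $\min_{[-\varepsilon,\alpha_1]}\delta$ and $\delta(\alpha_*)-\Gamma$. Call $\phi$ *admissible* if

$$\phi'\in[-\varepsilon,\alpha_1],\qquad|\phi''|\le\iota,\qquad\phi=0\ \text{ on }[-R_0,R_0].$$

We fix $\iota$ small and $R_0$ large. Since the coefficients converge to their rest values, every admissible weight then satisfies

$$\Gamma_\phi\le\Gamma\ \text{ everywhere},\qquad \Gamma_\phi(\xi)\le\delta_0-\delta(\phi'(\xi))\le-2\delta_0\quad(|\xi|\ge R_0). \tag{B1}$$

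The second estimate limits the speed of propagation. All weighted generators below have norm at most one constant $c_1$, and move an index by at most one step. Suppose two of them agree on vectors supported at distance less than $S$ from a set $\Omega$. On vectors supported in $\Omega$, their Dyson series then agree through order $S$. Over a time $j\tau$, their propagators differ there by at most

$$\mathcal E(j,S)=2\sum_{i>S}(c_1j\tau)^i/i!\,.$$

Let $\chi_R$ restrict to $|m|\le R$. Comparing with the generator compressed to $|m|>R-S$, and using (B1), we obtain

$$\|P^j(1-\chi_R)\|_\phi\le e^{-2\delta_0j\tau}+\mathcal E(j,S)\qquad(R>R_0/\tau+j+S). \tag{B2}$$

### 2. The untruncated map

By (B2) with $j=1$, the map $P$ is a finite-rank operator plus a strict contraction in every admissible norm. Its resolvent is therefore meromorphic outside a disk of radius less than 1.

The matrix elements of this resolvent coincide with the unweighted ones near infinity, by the Neumann series, and hence by continuation. Assumption (A) thus gives

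$$\|P^j-E_1\|_\phi=O(r^j),\qquad E_1=v(0)\psi(0)^T, \tag{B3}$$

for some $r<1$. Below, $r<1$ may be enlarged finitely many times.

### 3. The truncated map

Let $\mathcal P_L$ apply $\Pi_L$, evolve by Eq. (4) with $Q=0$ over $[0,\tau]$, and shift both indices back by one. Thus $\mathcal P_\infty=P\otimes P$. Put $E=E_1\otimes E_1$.

**Lemma 2.** *Let $\phi$ be admissible. Uniformly for large $L$, including $L=\infty$,*

$$\|\mathcal P_L^j-\Lambda_L^jE_L\|_\phi=O(r^j).$$

*Here $E_L$ is a uniformly bounded rank-one projection commuting with $\mathcal P_L$. The eigenvalue $\Lambda_L$ is real, tends to 1, and for large $L$ does not depend on $\phi$.*

*Proof.* The difficulty is a pair near the edge of the band with one member inside the pulse, where (B1) allows growth at rate $\Gamma$. We compensate by changing the weight near the other member.

Fix a small $\eta>0$ and make the following choices in order.

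1. Choose $j$ such that $e^{-2\delta_0j\tau}\le\eta$ and $\|\mathcal P_\infty^j-E\|_\phi\le\eta$.
2. Choose $S$ such that $\mathcal E(j,S)\le\eta$.
3. Choose $R$ as in (B2), and so large that $\|E(1-\chi_R\otimes\chi_R)\|_\phi\le\eta$.

For large $L$, modify $\phi'$ on two intervals of bounded length, so that the resulting admissible weight $\phi_L$ has

$$\phi_L'(\xi)=\alpha_*\quad\text{when}\quad\big||\xi|-L\tau\big|\le R_0+2S\tau .$$

The difference $\phi_L-\phi$ is bounded uniformly in $L$ and vanishes for $|\xi|\le L\tau/2$. So the two norms are uniformly equivalent. Moreover, the $\phi_L$-norm of any fixed finite-rank operator tends to its $\phi$-norm.

Split the band into the box $\Omega_0=\{|n|,|m|\le R\}$, the edge $\Omega_2=\{L-S<|n-m|\le L\}$, and the remainder $\Omega_1$. Then

$$\mathcal P_L^j-E=(\mathcal P_L^j-\mathcal P_\infty^j)1_{\Omega_0\cup\Omega_1}+(\mathcal P_\infty^j-E)1_{\Omega_0}-E(1-1_{\Omega_0})+\mathcal P_\infty^j1_{\Omega_1}+\mathcal P_L^j1_{\Omega_2}.$$

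For large $L$, each term is $O(\eta)$ in the $\phi_L$-norm, with a constant independent of $\eta$.

* The first term is at most $\mathcal E(j,S)$.
* The second and third are fixed finite-rank operators of $\phi$-norm at most $\eta$.
* The fourth is at most $2\|P^j\|\,\|P^j(1-\chi_R)\|$. The last factor is at most $2\eta$ by (B2). The first is at most $\|P^j\chi_R\|+2\eta$, which is bounded by (B3), because $P^j\chi_R$ has finite rank.
* For the fifth, compare with the generator compressed to $L-2S<|n-m|\le L$. In this strip, either $|\xi_n|,|\xi_m|\ge R_0$, or one of them is smaller than $R_0$ and the other lies where $\phi_L'=\alpha_*$. In both cases (B1) bounds the sum of the two rates by $-2\delta_0$. The term is therefore at most $2\eta$.

The $\phi_L$-norm of $E$ is also bounded independently of $\eta$. For small $\eta$, a Neumann series now bounds the resolvent of $\mathcal P_L^j$ outside the disks of radius $1/4$ about $0$ and $1$. The Riesz projection $E_L$ for the second disk is within $O(\eta)$ of $E$, so it has rank one. It is real and commutes with $\mathcal P_L$, which defines $\Lambda_L$. The Cauchy integral around the first disk gives the stated estimate, and norm equivalence transfers it to $\phi$.

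Finally, take basis arrays $f,f'$ with $\langle f',Ef\rangle\ne0$. The numbers

$$\langle f',\mathcal P_L^if\rangle=\Lambda_L^i\langle f',E_Lf\rangle+O(r^i)$$

do not depend on the weight. For fixed $i$ they tend to $\langle f',Ef\rangle+O(r^i)$ as $L\to\infty$. Taking two consecutive large $i$ shows that $\langle f',E_Lf\rangle\ne0$ and $\Lambda_L\to1$. So $\Lambda_L$ is the limiting ratio of successive terms, and is independent of $\phi$. ∎

## APPENDIX C: DERIVATION OF EQS. (10) AND (11)

Put $T=(L+1)\tau$, $\mu=\kappa/2\tau$ and $\epsilon_L=e^{-\mu T}$. For a pair $(n,m)$ write $\ell=m-n$, $\xi=\xi_n$ and $\xi'=\xi_m=\xi-\ell\tau$.

In subsections 1–3 we use an admissible weight $\phi=\bar\alpha\xi+O(1)$. By Eq. (8), the weighted $U'$ and the dually weighted $\Psi$ are both $O(e^{-\mu|\xi|})$. Hence the arrays $V=v\otimes v$ and $W=\psi\otimes\psi$ have norm, respectively dual norm, $O(\sqrt L\,\epsilon_L)$ outside the band.

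### 1. Reflection at the edge of the band

With $A$ and $B$ at their rest values $A_*$ and $B_*$, Eq. (3) has the solutions $e^{\lambda t}(g/D(\lambda))^m\mathbf r(\lambda)$. Suppose that

$$\lambda+\lambda'=\lambda_++\lambda_-,\qquad D(\lambda)D(\lambda')=D(\lambda_+)D(\lambda_-). \tag{C1}$$

The tensor product of the solutions for $\lambda$ and $\lambda'$ is then a constant multiple of

$$M_{\lambda,\lambda'}^{n,m}=e^{\lambda_-\xi+\lambda_+(\xi-T)}\Big(\frac{D(\lambda')}g\Big)^{L+1-\ell}\mathbf r(\lambda)\otimes\mathbf r(\lambda').$$

The weighted size of this entry is of order $\epsilon_L\big(|D(\lambda')|e^{-\bar\alpha\tau}/g\big)^{L+1-\ell}$.

Under the first condition in (C1), and with $q=(\lambda+d)(\lambda'+d)$, expansion gives

$$D(\lambda)D(\lambda')=q+(\hat au_0+\hat a^2-2k)+q_0q_1/q. \tag{C2}$$

So (C1) is solved by the pair $\{\lambda_+,\lambda_-\}$ and by the pair $\lambda_3=u_3-d$, $\lambda_4=u_4-d$. We have

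$$\mathrm{Im}(q_0q_1)=k\omega(2\,\mathrm{Re}\,u_0+\hat a)>0,\qquad \mathrm{Im}\,q_0^2=2u_+^2\,\omega\,\mathrm{Re}\,u_-<0 .$$

Hence $q_1\ne0$ and $q_1\ne q_0$. The two pairs are therefore disjoint, and $J$ is finite and nonzero.

Since $\mathrm{Re}\,\lambda_3\ge\bar\alpha$, Eq. (A1) and $\delta(\bar\alpha)>0$ give $|D(\lambda_3)|>ge^{\bar\alpha\tau}$. By (C1), $|D(\lambda_4)|<ge^{\bar\alpha\tau}$, and the same inequality holds for $\lambda_-$. So $M_{\lambda_+,\lambda_-}$ and $M_{\lambda_3,\lambda_4}$ have weighted entries $O(\epsilon_L\varrho^{L-\ell})$ for some $\varrho<1$. These two modes decay from the edge into the band.

Define reflection coefficients by

$$\mathbf r(\lambda_+)+R_1\mathbf r(\lambda_-)+R_2\mathbf r(\lambda_4)=0,\qquad\text{so that}\qquad R_1=-\frac{u_-(u_4-u_+)}{u_+(u_4-u_-)}. \tag{C3}$$

### 2. An approximate eigenvector

Take a smooth cutoff $\chi$ supported in $[0,T]$, equal to 1 on $[1,T-1]$, with derivative bounded independently of $L$. Set

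$$\mathcal Y=2\chi(\xi)\,\mathrm{Re}\big[v_+v_-(R_1M_{\lambda_+,\lambda_-}+R_2M_{\lambda_3,\lambda_4})\big],\qquad Z=\Pi_L(V+\mathcal Y+\mathcal Y^T).$$

Then $Z^{n+1,m+1}(t+\tau)=Z^{n,m}(t)$ and $\|Z-V\|_\phi=O(\sqrt L\,\epsilon_L)$. We claim that

$$\|\dot Z-\Pi_L\mathcal LZ\|_\phi=O(\epsilon_L). \tag{C4}$$

Since $\dot V=\mathcal LV$, the residual consists of the following terms and their transposes.

* *Terms from the cutoff and from $A-A_*$, $B-B_*$, acting on $\mathcal Y$.* Each is $O(\epsilon_L\varrho^{L-\ell})$ times a function exponentially localized near $\xi=0$, $\xi=T$ or $\xi'=0$. Their total norm is $O(\epsilon_L)$.
* *The dropped term $(B\otimes1)(V+\mathcal Y)$ from $\ell=L+1$.* For $1\le\xi\le T-1$, Eq. (8) gives $V=2\,\mathrm{Re}[v_+v_-M_{\lambda_-,\lambda_+}]$, up to a weighted error that is $O(\epsilon_L)$ and exponentially localized near $\xi=0$ and $\xi=T$. The leading terms cancel by (C3). The remaining values of $\xi$ contribute a total of $O(\epsilon_L)$.
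* *The dropped term of $\mathcal Y$ at the opposite edge.* Its norm is $O(\sqrt L\varrho^{2L}\epsilon_L)$.

This proves (C4). By Duhamel's formula, $(\mathcal P_L-1)Z(0)=O(\epsilon_L)$. Lemma 2 bounds the inverse of $1-\mathcal P_L$ on the range of $1-E_L$, so $(1-E_L)Z(0)=O(\epsilon_L)$.

Let $C$ solve Eq. (4) with $Q=0$ and $C(0)=E_LZ(0)$. Then $C=Z+O(\epsilon_L)$ on $[0,\tau]$.

### 3. The flux through the edge

Because $W$ solves the untruncated adjoint equation,

$$\frac d{dt}\langle W,C\rangle=-\langle W,(1-\Pi_L)\mathcal LC\rangle .$$

Integrating over one period gives the exact identity

$$(1-\Lambda_L)\langle W(0),C(0)\rangle=\int_0^\tau\langle W,(1-\Pi_L)\mathcal LC\rangle\,dt. \tag{C5}$$

On the left, $\langle W(0),C(0)\rangle=1+O(\sqrt L\,\epsilon_L)$. On the right, only $|\ell|=L+1$ contributes, so replacing $C$ by $Z$ costs $O(\sqrt L\,\epsilon_L^2)$. The two edges then contribute equally.

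On the edge $\ell=L+1$, the summand is $W^{n,m}\cdot(1\otimes B)Z^{n,m-1}$. The sum over $n$ and the integral over $t$ combine into an integral over $\xi\in\mathbb R$. At a cost $O(\epsilon_L^2)$ we may drop $\mathcal Y^T$, restrict to $0\le\xi\le T$, set $\chi=1$, and replace $V$, $W$ and $B$ by their asymptotic forms.

For each mode we have

$$(1\otimes B_*)M^{n,m-1}_{\lambda,\lambda'}=e^{\lambda_-\xi+\lambda_+\xi'}D(\lambda')\,\mathbf r(\lambda)\otimes e_1,\qquad \xi'=\xi-T .$$

One edge therefore contributes

$$\int_0^T\psi_+e^{-\lambda_+\xi}\;2\,\mathrm{Re}[\psi_-e^{-\lambda_-\xi'}]\;2\,\mathrm{Re}[\tilde Jv_+v_-e^{\lambda_-\xi+\lambda_+\xi'}]\,d\xi, \tag{C6}$$

$$\tilde J=\sum\mathsf R\,D(\lambda')\,\mathbf l(\lambda_+)\cdot\mathbf r(\lambda).$$

The sum runs over $(\lambda,\lambda',\mathsf R)=(\lambda_-,\lambda_+,1)$, $(\lambda_+,\lambda_-,R_1)$ and $(\lambda_3,\lambda_4,R_2)$.

By (C3), $\sum\mathsf R\,\mathbf r(\lambda')=0$. We may thus write

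$$\tilde J=\sum\mathsf R\,\big[D(\lambda')\,\mathbf l(\lambda_+)\cdot\mathbf r(\lambda)-D(\lambda_+)\,\mathbf l(\lambda_-)\cdot\mathbf r(\lambda')\big].$$

Now $\mathbf l(s)\cdot\mathbf r(s')=[D(s)-D(s')]/(s-s')$, with value $D'(s)$ at $s'=s$. By (C1), the bracket vanishes whenever $\lambda\ne\lambda_+$. Only the second mode remains, and differentiating (C2) gives

$$\tilde J=R_1[D(\lambda_-)D'(\lambda_+)-D(\lambda_+)D'(\lambda_-)]=R_1\Big(1-\frac{q_1}{q_0}\Big)(\lambda_--\lambda_+)=J.$$

The integrand of (C6) is the constant $2\,\mathrm{Re}[Jv_+v_-\psi_+\psi_-\zeta^{L+1}]$, plus terms proportional to $e^{\pm2i\omega\xi}$ whose integrals are $O(\epsilon_L^2)$. Since $\epsilon_L^2=|\zeta|^{L+1}$, Eq. (C5) yields Eq. (11).

### 4. The response to the sources

Now use an admissible weight $\phi=\varepsilon|\xi|+O(1)$. In this norm both sources of Sec. II B decay exponentially in $|t|$, uniformly in $L$.

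After shifting both indices back by $m$, the solution of Eq. (4) at time $m\tau$ is $\sum_{j\le m}\mathcal P_L^{m-j}Q_j$. Here $Q_j$ is the contribution of the $j$th period, and it decays exponentially in $|j|$. By Lemma 2, this sum equals

$$\Lambda_L^m\sum_{j\in\mathbb Z}\Lambda_L^{-j}E_LQ_j+O(r^m).$$

So each response has the form $k_L\Lambda_L^m+O(r^m)$, uniformly in $L$.

For $L=\infty$ and the noise source, $k_\infty=\int\langle W,Q\rangle\,dt=K_*$. For the input source, the solution is $v_n\otimes v_m$ for $n,m\ge1$, so $K_\infty^I\equiv1$.

For $m\le L$, the truncated and untruncated responses coincide, and Eq. (11) gives $\Lambda_L^m=1+O(L^2e^{-\kappa L})$. This proves Eq. (10) for $m\le L$. Setting $m=L$ shows that $k_L=k_\infty+O(r^L)$, which proves it for $m>L$. Theorem 1 follows. ∎

## APPENDIX D: PROOF OF THEOREM 4

Take $b=c=w=1$ and $e=0$. We start from $F(x)=-x$ and add the cubic terms last. Let

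$$G(x)=gx+G_\eta(x),\qquad G_\eta(x)=\int1\{x>\theta+\eta\sigma\}\,\varpi(\sigma)\,d\sigma,$$

where $\varpi$ is a smooth probability density supported in $[-1,1]$. An overbar denotes the average against $\varpi$. Outside the range of the pulse, $G$ may be made to saturate.

### 1. The limit $\eta=g=d=0$

The response of a neuron to a unit current step is

$$H(t)=\tfrac2{\sqrt3}\,e^{-t/2}\sin(\sqrt3\,t/2)\qquad(t\ge0),$$

with $H=0$ for $t<0$. Its impulse response is $h=H'$. The function $H$ increases up to $t_*=1.209\ldots$ and decreases on $[t_*,4t_*]$.

Set $\tau=0.3$ and $\theta=H(\tau)=0.255\ldots$. Since $H(1.51)>0.52$ and $H(1.7)<0.50$, there is $T_0\in(1.21,1.4)$ with $H(\tau+T_0)=2\theta$. Put

$$X(\xi)=H(\xi+\tau)-H(\xi+\tau-T_0),\qquad h_1=h(\tau)>0,\qquad h_2=h(\tau+T_0)<0 .$$

The monotonicity of $H$ shows that $X<\theta$ for $\xi<0$ and $X>\theta$ on $(0,T_0)$. The slopes at the two crossings are $h_1$ and $h_2-h_1$.

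After $T_0$ the motion is a free damped oscillation, which first decreases to zero. The norm $|U|$ never exceeds $T_0$, and it contracts by $e^{-\pi/\sqrt3}$ during the following negative half-wave. So all later values of $X$ are below $0.23<\theta$. Thus $X$ is a pulse.

### 2. Small $\eta$, $g$ and $d$

Let $h$ now be the impulse response for the given $d$, and put

$$\mathcal G_g(\xi)=\sum_{j\ge0}g^j\,h^{*(j+1)}(\xi+j\tau).$$

Its two-sided Laplace transform is $1/\Delta$. For small $g$ it decays exponentially, and it is continuous except at $\xi=0$. The pulse equation is $X=\mathcal G_g*G_\eta(X(\cdot+\tau))$. We seek a solution of the form

$$X(\xi)=\int\varpi(\sigma)\int_{t_1(\sigma)}^{t_2(\sigma)}\mathcal G_g(\xi+\tau-s)\,ds\,d\sigma,\qquad X(t_i(\sigma))=\theta+\eta\sigma,\qquad t_1(0)=0,$$

with unknowns $t_1,t_2\in C[-1,1]$ and $\tau$.

These equations are continuously differentiable in the unknowns near $(0,T_0,0.3)$. At the limit, the derivatives of the two crossing conditions in the direction $(f_1,f_2,f_0)$ are

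$$h_1(f_1+f_0-\bar f_1),\qquad h_2(f_2+f_0-\bar f_1)-h_1(f_2+f_0-\bar f_2).$$

Together with $f_1(0)$ they define an invertible map, because $h_1$, $h_2$ and $h_2-h_1$ are nonzero. The implicit function theorem gives a solution.

This solution is uniformly close to the limiting pulse, and $C^1$-close near $0$ and $T_0$. It therefore has no other crossings of the levels $\theta+\eta\sigma$, so it solves the pulse equation. For $\eta>0$ it is smooth.

### 3. Stability

Let $\eta,g,d>0$. Since $\delta(0)>0$, the argument for (B2) with $\phi=0$ shows that the essential spectral radius of $P$ is below 1.

An eigenvalue $\Lambda$ with $|\Lambda|\ge1$ gives a solution $\Lambda^m\Phi(\xi_m)$ of Eq. (3), with $\Phi=O(|\Lambda|^{\xi/\tau})$. Apply variation of constants and sum the Neumann series in $g$, which converges in this class because $g\|h\|_1<1$. This gives

$$\Phi_1=\Lambda^{-1}\,\mathcal G_{g/\Lambda}*[G_\eta'(X)\Phi_1](\cdot+\tau).$$

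The functions $f_i(\sigma)=\Phi_1(t_i(\sigma))/|X'(t_i(\sigma))|$ determine $\Phi$. They satisfy $f=\Lambda^{-1}\mathcal K(\Lambda)f$, where $\mathcal K$ has the kernel

$$\mathcal K_{ii'}(\sigma,\sigma')=\frac{\mathcal G_{g/\Lambda}\big(t_i(\sigma)+\tau-t_{i'}(\sigma')\big)\,\varpi(\sigma')}{|X'(t_i(\sigma))|}.$$

As $(\eta,g,d)\to0$, this kernel converges uniformly for $|\Lambda|\ge1/2$ to $\varpi(\sigma')$ times the matrix

$$\begin{pmatrix}1&0\\ h_2/(h_1-h_2)&h_*\end{pmatrix},\qquad h_*=\frac{h_1}{h_1-h_2}\in(0,1). \tag{D1}$$

The Fredholm determinant of $1-\Lambda^{-1}\mathcal K(\Lambda)$ thus tends to $(1-1/\Lambda)(1-h_*/\Lambda)$. By Rouché's theorem it has exactly one zero outside some circle of radius less than 1, and that zero is simple. Translation invariance places it at $\Lambda=1$.

A second eigenvector of $P$ at 1 would give a second null vector of this operator family. A generalized eigenvector would solve the eigenvalue equation to first order in $\Lambda-1$, and so give a Jordan chain. Either would make the zero multiple [15]. This proves (A).

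### 4. Non-degeneracy

For any $F$, we have $X'=\mathcal G_g*f$ and $\Psi_1(\xi)=\int\mathcal G_g(s-\xi)f^*(s)\,ds$, where

$$f(\xi)=[F'(X)+a]X'(\xi)+[\hat g(\xi+\tau)-g]X'(\xi+\tau),$$

$$f^*(\xi)=[F'(X)+a]\Psi_1(\xi)+[\hat g(\xi)-g]\Psi_1(\xi-\tau).$$

Comparing residues of the Laplace transforms at $\lambda_+$ gives

$$|\Delta'(\lambda_+)|\,v_+=\int e^{-\lambda_+\xi}f\,d\xi,\qquad|\Delta'(\lambda_+)|\,\psi_+=\int e^{\lambda_+\xi}f^*\,d\xi. \tag{D2}$$

For linear $F$, integration by parts turns the first integral into $\lambda_+\int e^{-\lambda_+\xi}G_\eta(X(\xi+\tau))\,d\xi$. Hence $v_+>0$.

For the second integral, put $\pi_i(\sigma)=\Psi_1(t_i(\sigma)-\tau)$. This pair is nonzero and satisfies

$$\pi_{i'}(\sigma')=\sum_i\int\pi_i(\sigma)\,\frac{\mathcal G_g\big(t_i(\sigma)+\tau-t_{i'}(\sigma')\big)}{|X'(t_i(\sigma))|}\,\varpi(\sigma)\,d\sigma .$$

Normalize it in the supremum norm. By (D1), $\pi_2$ is small and $\pi_1$ is close to a constant $\pm1$.

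In the equation for $\pi_2$, the kernel acting on $\pi_2$ is nonnegative and has norm close to $h_*<1$. The kernel acting on $\pi_1$ is also nonnegative. Indeed, near $\xi=\tau-T_0$ the terms $j\le3$ of $\mathcal G_g$ vanish, and

$$\mathcal G_g(\xi)=g^4h^{*5}(\xi+4\tau)+O(g^5)>0,$$

because $\xi+4\tau\in(0.1,0.29)$ and $h>0$ on $[0,1]$.

A Neumann series now shows that $\pi_2$ never has the sign opposite to $\pi_1$. So $f^*$ is nonzero and has one sign, and $\psi_+\ne0$. Also $\omega\tau\approx0.3\sqrt3/2$, so (C) holds.

Finally, fix small $\eta,d>0$, put $\alpha_*=4+\sup G_\eta'$, and take $g>0$ so small that $ge^{\alpha_*\tau}<1$. Since $a=k=1$, (B) holds as well.

### 5. The cubic terms

Let $F(x)=-x(1-\epsilon x)(1-0.1\epsilon x)$. The rest state and $a$ are unchanged.

By (B3), the spectral property (A) also holds in an admissible norm with $\phi=-\varepsilon|\xi|+O(1)$. In this space the nonlinear lattice flow is smooth. A pulse is a fixed point of the time-$\tau$ flow followed by the shift, subject to $x_0=\theta$. The linearization of these conditions is

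$$(z,f_0)\mapsto\big((P-1)z+f_0v(0),\ e_1\cdot z_0\big),$$

which is invertible. So the pulse persists for small $\epsilon$, with $X=O(e^{-\varepsilon|\xi|})$ uniformly. The map $P$ and its eigenvectors vary continuously. Hence (A), (B) and the condition on $\omega\tau$ persist.

It remains to show that $v_+$ and $\psi_+$ are continuous in $\epsilon$. On each line $\mathrm{Re}\,\lambda=\alpha\in[0,\lambda_+-\varepsilon/2]$, both $1/\Delta$ and its derivative are square integrable. So $e^{-\alpha\xi}\mathcal G_g$ is bounded in $L^1$, uniformly in $\alpha$ and $\epsilon$.

The coefficients in $f$ and $f^*$ are uniformly $O(e^{-\varepsilon|\xi|})$. Each substitution into the convolution equations for $X'$ and $\Psi_1$ therefore improves their decay exponent by $\varepsilon$, up to $\lambda_+-\varepsilon/2$. After finitely many steps, both integrands in (D2) are uniformly $O(e^{-\varepsilon|\xi|/2})$. Dominated convergence gives continuity, so (C) holds for small $\epsilon>0$. ∎
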